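\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sinc}{sinc}

\title{How far flattening the $P$-value histogram can be improved: a semicircle law for estimating the standard deviation of background scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Background:} Tensor-decomposition-based unsupervised feature extraction estimates the standard deviation $\sigma_0$ of the scores of background genes by flattening a $P$-value histogram. Taguchi and Turki justified this rule in the limit of infinitely strong signals. We ask how accurately the scores determine $\sigma_0$ when the signals have a given strength.

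\noindent\textbf{Results:} Let each score be normal noise plus a shift. The shift is zero for at least a fixed fraction of the genes. Otherwise its absolute value is at least $\mu\sigma_0$, with no upper bound and with $\mu$ bounded away from zero. If the distribution of the scores is known up to Kolmogorov distance $\eta\to0$, the smallest worst-case relative error for $\sigma_0$ is
\[
\eta^{(1+o(1))\gamma(k)},\qquad k=\frac{\pi\mu}{2\sqrt{2\log(1/\eta)}},
\]
where $\gamma(k)$ is the mass of $[-k,k]$ under the semicircle law on $[-1,1]$. This is also the minimax error for $N$ independent scores with a fraction $\eta\ge N^{-1/2}$ of outliers. Without outliers, the minimax error for fixed $\mu$ is $\exp(-\mu\sqrt{\log N})$ up to powers of $\log N$. It is of order $N^{-1/2}$ when $\mu\ge(2/\pi+\delta)\sqrt{\log N}$, for any fixed $\delta>0$. Flattening, with a fixed selection level and search interval, cannot reach that order in the worst case when $\mu\le(1-\delta)\sqrt{\log N}$.

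\noindent\textbf{Conclusions:} In this model no estimator based on the scores has a polynomial rate at fixed signal strength. For root-$N$ accuracy, flattening asymptotically needs signals at least $\pi/2$ times as strong as the best estimator needs.
\end{abstract}

\section{Background}
Tensor-decomposition-based unsupervised feature extraction (TD-based UFE) gives every gene a score, taken from a singular vector of the data, and turns the scores into $P$-values with a centred normal law. The standard deviation $\sigma_0$ of this law has to be learned from the same scores. The usual rule tries candidate values $\sigma$, removes the genes selected by the Benjamini--Hochberg (BH) procedure \cite{BH}, and looks for the candidate at which the remaining $P$-values have a flat histogram.

Taguchi and Turki \cite{TT} analysed this rule for $100$ bins, BH level $0.01$ and background fractions between $0.1$ and $0.99$. They proved convergence to within $1.1\%$ of $\sigma_0$ under two conditions. Condition (N) says that the Kolmogorov distance between the background scores and a normal law tends to zero. Condition (S) says that the signal scores move off to infinity. They prove no rate. Their computations show fluctuations of order $N^{-1/2}$ for $N$ genes with strong signals. They also show a loss of accuracy for signals of three to five standard deviations, which the authors attribute to the problem itself. Two numbers are thus sent to their limits in \cite{TT}, the error $\eta$ in (N) and the signal strength $\mu$ in (S). We determine how the best possible accuracy depends on both.

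The earlier work belongs to the theory of the empirical null. Efron \cite{Efron2004,Efron2007} fits the null law to the central scores, and Schwartzman \cite{Schwartzman} computes the bias of such a fit. Jin and Cai \cite{JinCai,CaiJin} use the characteristic function and obtain logarithmic minimax rates. For arbitrary shifts affecting a constant fraction of the genes, smaller than one half, Kotekal and Gao \cite{KG} show that the minimax relative error for the variance is of order $1/\log N$. These results assume no minimum signal strength. The closest work is that of Nguyen, Le, Bariletto and Ho \cite{NLBH}. They treat a mixing distribution on a fixed compact set, with an atom at a fixed distance from the rest of the support. The minimax error for the variance then lies between two rates of the form $\exp(-c\log N/\log\log N)$. Here the shifts are unbounded, the gap may grow, and the constant in the exponent is found.

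The contributions, for the model of Section~\ref{sec:outline}, are the following.
\begin{enumerate}
\item We find the exact exponent of the best error at Kolmogorov distance $\eta$, uniformly over all $\mu$ bounded away from zero (Theorem~\ref{thm:main}). It is attained by a rule that needs neither $\mu$ nor a search interval, and it is the minimax exponent for samples with a fraction $\eta\ge N^{-1/2}$ of outliers (Corollary~\ref{cor:rule}).
\item For independent scores without outliers, we show that the minimax error is $\exp\{-(1+o(1))\mu\sqrt{\log N}\}$ when $\mu=o(\sqrt{\log N})$. We place the critical value of $\mu^2/\log N$ for root-$N$ estimation between $1/3$ and $4/\pi^2\approx0.405$ (Theorem~\ref{thm:iid}).
\item We show that this critical value is at least $1$ for every estimator that sees only the scores in a fixed central window. The bound also covers flattening with a fixed BH level and search interval (Theorem~\ref{thm:central}).
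\item We bound $\eta$ for scores taken from a singular vector, so that the upper bounds apply in the matrix model of \cite{TT} (Proposition~\ref{prop:svd}).
\end{enumerate}

\subsection{What is to be shown}\label{sec:outline}
\paragraph{Model.} Fix $p\in(0,1)$, a lower bound for the fraction of background genes. For $\mu>0$ let
\[
\cM_\mu=\bigl\{\text{probability measures }\nu\text{ on }\R:\ \nu(\{0\})\ge p,\ \ \nu(\{0<|\theta|<\mu\})=0\bigr\}.
\]
We call $\mu$ the \emph{gap}. Let $F_{\sigma,\nu}$ be the distribution function of
\begin{equation}\label{eq:model}
\sigma(\theta+\zeta),\qquad \theta\sim\nu,\quad \zeta\sim N(0,1)\ \text{independent}.
\end{equation}
The scores $x_1,\dots,x_N$ have empirical distribution function $F_N$. Our quantitative form of (N) and (S) is
\begin{equation}\label{eq:cond}
\|F_N-F_{\sigma_0,\nu}\|_\infty\le\eta\quad\text{for some }\nu\in\cM_\mu .
\end{equation}
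This condition does not require independent scores.

\paragraph{Goal.} There are three tasks.
\begin{enumerate}[label=\textbf{(G\arabic*)}]
\item Construct two models with gap $\mu$ that are within distance $\eta$ and whose standard deviations differ as much as possible (Section~\ref{sec:lower}).
\item Show that no pair of models does essentially better (Section~\ref{sec:upper}).
\item Derive bounds for samples and compare them with flattening (Sections~\ref{sec:samples} and \ref{sec:central}).
\end{enumerate}

\paragraph{Logical structure.} The first two tasks are solved with one function,
\begin{equation}\label{eq:V}
V(z)=\frac2\pi\int_0^b\sqrt{T^2-s^2-z^2}\,ds,\qquad T=\sqrt{2\log(1/\eta)},\quad b\approx\frac{\pi\mu}2 .
\end{equation}
Multiplying by $e^{-V}$ in the Fourier domain moves a perturbation out of the gap, which gives (G1). A Riemann sum for $V$ yields a test function that is nearly blind to shifts outside the gap, which gives (G2). Both bounds are about $e^{-V(0)}$, and $V(0)$ is proportional to an area under a semicircle.

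\section{Methods}
\subsection{Measures of error}
The accuracy allowed by \eqref{eq:cond} is measured by a modulus of continuity in the sense of Donoho and Liu \cite{DL}:
\[
\omega(\eta,\mu)=\sup\bigl\{|\log(\sigma'/\sigma)|:\ \nu,\nu'\in\cM_\mu,\ \|F_{\sigma,\nu}-F_{\sigma',\nu'}\|_\infty\le\eta\bigr\}.
\]
For samples, let the scores be independent with common distribution function $(1-\eta)F_{\sigma_0,\nu}+\eta F_{\mathrm{out}}$, where the outlier distribution $F_{\mathrm{out}}$ is arbitrary. The \emph{minimax error} $\cR_N(\mu,\eta)$ is the infimum of the numbers $t$ for which some estimator satisfies
\[
\Pr\bigl(|\log(\hat\sigma/\sigma_0)|>t\bigr)\le\tfrac14\qquad\text{for all }\sigma_0>0,\ \nu\in\cM_\mu\text{ and }F_{\mathrm{out}} .
\]
We write $\cR_N(\mu)=\cR_N(\mu,0)$. All these quantities are non-increasing in $\mu$.

\subsection{Two kinds of estimator}
\begin{definition}[widest-gap rule]
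Given $p$ and a tolerance $\eta$, put $T=\sqrt{2\log(1/\eta)}$. For each $j=1,\dots,\lceil T^2\rceil$, fix a sequence in $(0,\infty)\times\cM_{j/T}$ whose distribution functions $F_{\sigma,\nu}$ are dense, in the supremum norm, among those with gap $j/T$. Take the largest $j$ for which a member of the sequence satisfies $\|F_N-F_{\sigma,\nu}\|_\infty<2\eta$. The estimate $\hat\sigma$ is the $\sigma$ of the first such member, or $1$ if there is no such $j$.
\end{definition}
The dense sequences exist because the continuous functions on $[-\infty,\infty]$ form a separable space. They serve only to make the rule measurable. Choosing an extreme member of a confidence set is an established idea \cite{Donoho}; in \cite{NLBH} the member with the largest variance is chosen.

\begin{definition}[central estimators and flattening rules]
An estimator is \emph{central} with window $c_0$ if it is a function of the clipped scores $\max\{-c_0,\min(c_0,x_i)\}$.

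For a candidate $\sigma$, let $P_i(\sigma)=2\Phi(-|x_i|/\sigma)$, and apply BH at level $\alpha\in(0,1)$ to these $P$-values. A \emph{flattening rule} with upper end $\sigma_U$ is any function of the numbers of selected genes and of the $P$-values of the unselected genes, over all candidates $\sigma\le\sigma_U$.
\end{definition}
For a fixed search interval, flattening rules include the maximum-drop rule of \cite{TT}. Any number of bins is allowed, as is the bias correction based on the number of selected genes.

\subsection{Notation and standard tools}\label{sec:tools}
We fix $\mu_0>0$ and consider $\mu\ge\mu_0$. Positive constants $c,C$ may change from line to line. They depend only on $p$, $\mu_0$ and any other parameter declared fixed, and so does the meaning of ``large''. We write $\phi_v$ for the density of $N(0,v)$, $\Phi$ for the standard normal distribution function, and $\sinc u=(\sin u)/u$. The total variation norm of a signed measure is $\|\rho\|$. Further,
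\[
\hat f(x)=\int e^{ix\theta}f(\theta)\,d\theta,\qquad \|f\|_*=\|f\|_2+\|f'\|_2,\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .
\]
We use $\|f\|_\infty\le\|f\|_*$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{equation}\label{eq:planch}
\|f\|_1\le\Bigl(\pi\int(1+u^2)|f(u)|^2du\Bigr)^{1/2}\le C\|\hat f\|_* .
\end{equation}
The following results are quoted.
\begin{itemize}
\item \emph{Paley--Wiener theorems} \cite[Chapter 19]{Rudin}. An entire function of exponential type at most $a$ that is square integrable on $\R$ has Fourier transform supported in $[-a,a]$. The square-integrable Hardy class of the upper (lower) half-plane consists exactly of the transforms of $L^2$ functions supported in $[0,\infty)$ (in $(-\infty,0]$).
\item \emph{Dvoretzky--Kiefer--Wolfowitz (DKW) inequality} \cite{Massart}. For an independent sample from $F$, $\Pr(\|F_N-F\|_\infty>t)\le2e^{-2Nt^2}$.
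\item \emph{Le Cam's two-point bound} \cite[Chapter 2]{Tsybakov}. Suppose that two laws of the data have total variation distance $\tau$ and that their parameters differ by at least $2t$. Then every estimator errs by at least $t$ with probability at least $(1-\tau)/2$ under one of them. For $N$ independent draws from $f_0$ or $f_1$, $\tau\le\sqrt N\,H(f_0,f_1)$.
\end{itemize}

\section{Results}
\subsection{Preliminaries}
For $k\ge0$ let
\[
\gamma(k)=\frac4\pi\int_0^k\sqrt{(1-t^2)_+}\,dt=
\begin{cases}\dfrac2\pi\bigl(\arcsin k+k\sqrt{1-k^2}\bigr),&k\le1,\\[4pt] 1,&k\ge1,\end{cases}
\]
and put
\[
I(T,\mu)=\frac2\pi\int_0^{\pi\mu/2}\sqrt{(T^2-s^2)_+}\,ds=\frac{T^2}2\,\gamma\Bigl(\frac{\pi\mu}{2T}\Bigr).
\]
With $k=\pi\mu/(2T)$ we have $\partial_\mu I=T\sqrt{(1-k^2)_+}$ and $\partial_TI=(2T/\pi)\arcsin\min(k,1)$. Hence
\begin{equation}\label{eq:lip}
0\le\partial_\mu I\le T,\qquad 0\le\partial_TI\le\min(T,\pi\mu/2).
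\end{equation}
The bounds $T-s^2/T\le\sqrt{(T^2-s^2)_+}\le T$ and the concavity of $\gamma$ give
\begin{equation}\label{eq:Ibounds}
\mu T-\mu^3/T\le I(T,\mu)\le\mu T,\qquad \gamma(k)\ge\min(k,1).
\end{equation}

For $0<\epsilon\le1$, an \emph{$\epsilon$-pair} consists of the densities $f_0$ of $F_{1,\nu_0}$ and $f_1$ of $F_{\sqrt{1+\epsilon},\nu_1}$, where $\nu_0,\nu_1\in\cM_\mu$ both have mass exactly $p$ at zero. The logarithms of the two standard deviations differ by at least $\epsilon/4$. All our lower bounds use such pairs, so they hold even when the background fraction is known. The \emph{elementary pair} is
\[
f_0=p\phi_1+(1-p)\phi_1(\cdot-2\mu),\qquad f_1=p\phi_{1+\epsilon}+(1-p)\phi_{1+\epsilon}(\cdot-2\mu).
\]
By the convexity of $H^2$, it satisfies
\begin{equation}\label{eq:elem}
\tfrac12\|f_0-f_1\|_1\le H(f_0,f_1)\le H(\phi_1,\phi_{1+\epsilon})\le C\epsilon .
\end{equation}

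\subsection{The semicircle law}
\begin{theorem}\label{thm:main}
Let $\eta>0$ be sufficiently small and $\mu\ge\mu_0$. Put $T=\sqrt{2\log(1/\eta)}$ and $k=\pi\mu/(2T)$.
\begin{enumerate}[label=(\roman*)]
\item \emph{(all gaps)}
\[
T^{-C}\,\eta^{\gamma(k)}\ \le\ \omega(\eta,\mu)\ \le\ T^{C}e^{C\min(\mu,T)}\,\eta^{\gamma(k)} .
\]
In particular $\log\omega(\eta,\mu)=(1+o(1))\,\gamma(k)\log\eta$ as $\eta\to0$, uniformly in $\mu\ge\mu_0$.
\item \emph{(above the critical gap)} If $k\ge1+\delta$ for a fixed $\delta>0$, then $c\eta\le\omega(\eta,\mu)\le C\eta$.
\end{enumerate}
\end{theorem}
Note that $\eta^{\gamma(k)}=e^{-I(T,\mu)}$. The second sentence of (i) follows from the first, because $I(T,\mu)\ge cT\min(\mu,T)$ by \eqref{eq:Ibounds}. In words, the estimate of $\sigma_0$ retains a fraction $\gamma(k)$ of the digits to which the distribution of the scores is known. This fraction reaches one exactly at $\mu=(2/\pi)\sqrt{2\log(1/\eta)}$.

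\subsection{The lower bound: two models that look alike}\label{sec:lower}
Increasing the background variance from $1$ to $1+\epsilon$ changes the density by a multiple of $\phi_{1+\epsilon}-\phi_1$. We cancel most of this change with a signed measure $\rho$ of shifts outside the gap. What remains is
\begin{equation}\label{eq:Delta}
\Delta=\phi_{1+\epsilon}-\phi_1+\rho*\phi_{1+\epsilon}.
\end{equation}
Cancelling the low frequencies of a difference of densities is the method of \cite{CaiJin,KG}. The work here is to do so without entering the gap and at the least cost. We use the classical splitting of a function into two Hardy parts, as in the Wiener--Hopf method, with the weight \eqref{eq:V}.

\begin{lemma}[cancellation from outside the gap]\label{lem:rho}
There is an absolute constant $C_0>0$ with the following property. Let $T\ge2$, $0<\bar\mu<2T/\pi$, $0<\epsilon\le T^{-2}$ and $I=I(T,\bar\mu)$. Then there is a real $\rho\in L^1(\R)$ that vanishes on $(-\bar\mu,\bar\mu)$, has integral zero, and satisfies
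\[
\|\rho\|_1\le T^{C_0}\epsilon\,e^{I},\qquad
\Bigl(\int(1+u^2)\Delta(u)^2du\Bigr)^{1/2}\le T^{C_0}\epsilon\,e^{I-T^2/2}.
\]
\end{lemma}
\begin{proof}
All constants in this proof are absolute. It suffices to find a complex $\rho$, since its real part then has the same properties.

\emph{Step 1: the weight.} Let $b=\pi\bar\mu/2$ and $A=\sqrt{T^2-b^2}>0$. Define $V$ by \eqref{eq:V} with the principal square root. It is analytic off the real rays $|x|\ge A$ and has continuous boundary values $V_+$ from above and $V_-$ from below.

For $a\ge0$ and $z=x+iy$,
\[
2\bigl(\operatorname{Re}\sqrt{a^2-z^2}\bigr)^2=|a^2-z^2|+a^2-x^2+y^2\ge2y^2 .
\]
Therefore
\begin{equation}\label{eq:V1}
\operatorname{Re}V(z)\ge\bar\mu\,|\operatorname{Im}z| .
\end{equation}
On the real line, $\operatorname{Re}V_\pm(x)=(2/\pi)\int_0^b\sqrt{(T^2-x^2-s^2)_+}\,ds$. For $|x|\ge A$ the integral is the area of a whole quarter disc, so
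\begin{equation}\label{eq:V2}
\operatorname{Re}V_\pm(x)=\tfrac12(T^2-x^2)_+\qquad(|x|\ge A).
\end{equation}
On $[-A,A]$ the two boundary values agree and are real, and
\begin{equation}\label{eq:V3}
b^2/2=V(A)\le V(x)\le V(0)=I .
\end{equation}

By Fubini's theorem $V_\pm$ are locally absolutely continuous, with
\[
|V_\pm'(x)|\le|x|\int_0^b|T^2-x^2-s^2|^{-1/2}ds .
\]
For $|x|\ge2T$ the right side is at most $CT$. For $|x|<2T$, substitute $s=t\,|T^2-x^2|^{1/2}$. This bounds the integral by $C\{1+\log_+(b^2/|T^2-x^2|)\}$. Thus
\begin{equation}\label{eq:V4}
|V_\pm'|\le CT(1+\ell),\qquad \ell(x)=\log_+\frac{T}{\bigl||x|-T\bigr|},\qquad \|\ell\|_2\le C\sqrt T .
\end{equation}

\emph{Step 2: the construction.} Put
\[
q(x)=e^{\epsilon x^2/2}-1,\qquad \chi(x)=\min\{1,\,T(A-|x|)_+\},\qquad \psi=e^{V}q\chi,
\]
with $\psi=0$ outside $[-A,A]$. On that interval $|q|+|q'|\le C\epsilon T^2$. By \eqref{eq:V3} and \eqref{eq:V4}, $\|\psi\|_*\le T^C\epsilon e^I$.

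Cut the inverse Fourier transform of $\psi$ at the origin. This gives $\psi=\psi_++\psi_-$, with $\psi_+$ in the Hardy class of the upper half-plane and $\psi_-$ in that of the lower. Plancherel's theorem gives $\|\psi_\pm\|_*\le\|\psi\|_*$. Define $\rho$ by
\[
\hat\rho=e^{-V_+}\psi_++e^{-V_-}\psi_- .
\]
By \eqref{eq:V1}, $e^{-V(z)-i\bar\mu z}$ is bounded in the upper half-plane. The first term is therefore $e^{i\bar\mu x}$ times a Hardy function, so it is the transform of a function supported in $[\bar\mu,\infty)$. In the same way the second term comes from a function supported in $(-\infty,-\bar\mu]$.

We have $|e^{-V_\pm}|\le1$, and by \eqref{eq:V4},
\begin{equation}\label{eq:Vpsi}
\|V_\pm'\psi_\pm\|_2\le CT\bigl(\|\psi_\pm\|_2+\|\ell\|_2\|\psi_\pm\|_\infty\bigr)\le T^C\epsilon e^I .
\end{equation}
Hence $\|\hat\rho\|_*\le T^C\epsilon e^I$, and \eqref{eq:planch} gives the bound on $\|\rho\|_1$. On $[-A,A]$ we have $\hat\rho=e^{-V}\psi=q\chi$. In particular $\int\rho=\hat\rho(0)=0$.

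\emph{Step 3: the remainder.} With $G(x)=e^{-(1+\epsilon)x^2/2}$,
\[
\hat\Delta=(\hat\rho-q)G=(\hat\rho-q\chi)G-(1-\chi)qG .
\]
The first term vanishes on $[-A,A]$ and equals $\hat\rho G$ elsewhere. For $|x|\ge A$, \eqref{eq:V2} gives
\[
|e^{-V_\pm}|\,(G+|G'|)\le(1+2|x|)\,e^{-\max(x^2,T^2)/2}\le CTe^{-T^2/2}.
\]
Together with \eqref{eq:Vpsi}, this bounds the norm $\|\cdot\|_*$ of the first term by $T^C\epsilon e^{I-T^2/2}$.

The second term is supported where $|x|\ge A-1/T$, and there $x^2\ge A^2-2$. This term and its derivative are at most $CT\epsilon(1+|x|)^3e^{-x^2/2}$ in absolute value. Its norm is therefore at most
\[
T^C\epsilon\,e^{-A^2/2}=T^C\epsilon\,e^{b^2/2-T^2/2}\le T^C\epsilon\,e^{I-T^2/2},
\]
by \eqref{eq:V3}. Now apply \eqref{eq:planch} to $\Delta$.
\end{proof}

The next lemma turns a signed measure into two probability models.

\begin{lemma}\label{lem:pair}
Let $0<\epsilon\le1$ and $t\ge\mu\epsilon$. Let $\rho$ be a signed measure with total mass zero and $\|\rho\|\le1-p$, and let $Q$ be a probability measure. Suppose that both are carried by $\{|\theta|\ge\mu+t\}$. Then there are an $\epsilon$-pair $(f_0,f_1)$ and a density $f_*$ such that
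\[
f_1-f_*=p\Delta,\qquad \|f_*-f_0\|_1\le2e^{-t^2/(2\epsilon)},\qquad f_1\ge\Bigl(p\delta_0+\frac{1-p}2Q\Bigr)*\phi_{1+\epsilon}.
\]
If $\rho$ and $Q$ are symmetric, then $f_0$ and $f_1$ are even.
\end{lemma}
\begin{proof}
Let $\rho=\rho^+-\rho^-$ be the Jordan decomposition, and put $\beta=1-p-p\|\rho\|/2\ge(1-p)/2$. Let $\Gamma$ be $N(0,\epsilon)$ conditioned on $[-t,t]$. Define
\begin{align*}
f_1&=p\phi_{1+\epsilon}+(p\rho^++\beta Q)*\phi_{1+\epsilon},\\
f_*&=p\phi_1+(p\rho^-+\beta Q)*\phi_{1+\epsilon},\\
f_0&=p\phi_1+(p\rho^-+\beta Q)*\Gamma*\phi_1 .
\end{align*}
All three are probability densities. The non-zero shifts in $f_0$ have absolute value at least $\mu$. Those in $f_1$ have absolute value at least $\mu+t\ge\mu\sqrt{1+\epsilon}$. So $(f_0,f_1)$ is an $\epsilon$-pair. Finally,
\[
\|f_*-f_0\|_1\le\|N(0,\epsilon)-\Gamma\|=2\Pr(\sqrt\epsilon\,|\zeta|>t)\le2e^{-t^2/(2\epsilon)} .
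\]
The other claims can be read from the definitions.
\end{proof}

\begin{proposition}\label{prop:hard}
For large $T$ and every $\mu\ge\mu_0$ there is an $\epsilon$-pair with $\epsilon\ge T^{-C}e^{-I(T,\mu)}$ and
\[
\|f_0-f_1\|_1\le e^{-T^2/2},\qquad H^2(f_0,f_1)\le T^{-1}e^{\mu^2/8-T^2}.
\]
\end{proposition}
\begin{proof}
Put $t=1/T$ and $\bar\mu=\mu+t$. By \eqref{eq:lip}, $I(T,\bar\mu)\le I(T,\mu)+1$. If $\bar\mu\ge2T/\pi$, then $I(T,\bar\mu)=T^2/2$, and the elementary pair with $\epsilon=T^{-1}e^{-T^2/2}$ suffices by \eqref{eq:elem}.

Otherwise take $\epsilon=T^{-C_0-5}e^{-I(T,\bar\mu)}$ and the function $\rho$ of Lemma~\ref{lem:rho}. Then
\[
\|\rho\|\le T^{-5}\le1-p,\qquad \mu\epsilon\le t,\qquad \int(1+u^2)\Delta^2\le T^{-10}e^{-T^2}.
\]
Let $Y$ equal $0$ with probability $1/2$ and the absolute value of a standard Cauchy variable otherwise. Apply Lemma~\ref{lem:pair} with $Q$ the law of $\pm(\bar\mu+Y)$, with a fair independent sign. It gives $\|f_*-f_0\|_1\le2e^{-T^3/2}$, and the bound on $\|f_0-f_1\|_1$ follows from \eqref{eq:planch}.

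A point $u$ with $|u|\le\bar\mu$ is within $\bar\mu/2$ of one of the atoms $0,\pm\bar\mu$, so $f_1(u)\ge ce^{-\bar\mu^2/8}$. For $|u|>\bar\mu$ we have $f_1(u)\ge c\,Q([|u|,|u|+1])\ge c/(1+u^2)$. Since $\bar\mu^2\le\mu^2+3$,
\[
H^2(f_1,f_*)\le\int\frac{(f_1-f_*)^2}{f_1}\le Ce^{\mu^2/8}\int(1+u^2)\Delta^2\le CT^{-10}e^{\mu^2/8-T^2}.
\]
Also $H^2(f_*,f_0)\le\|f_*-f_0\|_1$. The triangle inequality for $H$ completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
The Kolmogorov distance is at most the $L^1$ distance of the densities. Part (i) therefore follows from Proposition~\ref{prop:hard}. Part (ii) follows from \eqref{eq:elem} with $\epsilon=c\eta$.
\end{proof}

\subsection{The upper bound: a product of Chebyshev factors}\label{sec:upper}
The function $\cosh(\kappa\sqrt{a^2-z^2})$ is the classical entire analogue of a Chebyshev polynomial; see \cite{Maas}. We multiply factors of this kind whose radii $a$ follow a circle.

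\begin{lemma}\label{lem:Psi}
Let $b>0$ and $R\ge\sqrt{b^2+1}$. There is an even entire function $\Psi$ of exponential type at most $b/\pi$ such that, for real $x$,
\begin{enumerate}[label=(\alph*)]
\item $0\le\Psi(x)\le\Psi(0)$ and $\Psi(x)\le\exp\{(R^2-x^2)_+/4\}$;
\item $\Psi(x)\ge\Psi(0)/e$ if $|x|\le1$;
\item $2\log\Psi(0)\ge I(R,2b/\pi)-4(b+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=\lceil b\rceil$, $\kappa=b/(2\pi m)$, $s_j=jb/m$ and $a_j=\sqrt{R^2-s_j^2}\ge1$. Put
\[
\Psi(z)=\prod_{j=1}^m\cosh^2\Bigl(\kappa\sqrt{a_j^2-z^2}\Bigr).
\]
This function is entire, of type $2m\kappa=b/\pi$. On the real line the $j$th factor is non-negative, is largest at $0$, and is at most $\exp\{2\kappa\sqrt{(a_j^2-x^2)_+}\}$. A right Riemann sum of a non-increasing function is at most its integral, so
\[
\log\Psi(x)\le\frac1\pi\int_0^\infty\sqrt{(R^2-x^2-s^2)_+}\,ds=\frac{(R^2-x^2)_+}4 .
\]
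This proves (a).

For (b), note that $\log\cosh$ is $1$-Lipschitz and that $a_j-\sqrt{a_j^2-x^2}\le1/a_j$ for $|x|\le1$. Compare the terms $j<m$ with an integral and treat the term $j=m$ separately. This gives
\[
\log\frac{\Psi(0)}{\Psi(x)}\le2\kappa\sum_{j=1}^m\frac1{a_j}\le\frac1\pi\int_0^b\frac{ds}{\sqrt{R^2-s^2}}+2\kappa\le\frac12+\frac1\pi<1 .
\]

For (c), the inequality $\cosh u\ge e^u/2$ gives
\[
2\log\Psi(0)\ge\frac2\pi\cdot\frac bm\sum_{j=1}^ma_j-4m\log2 .
\]
The Riemann sum falls short of $\int_0^b\sqrt{R^2-s^2}\,ds$ by at most $(b/m)(R-a_m)\le b$. Finally $m\le b+1$ and $2/\pi+4\log2<4$.
\end{proof}

\begin{lemma}[a test function for the variance]\label{lem:test}
Let $W\ge0$ be even, entire of exponential type at most $\mu/2$, and bounded and integrable on $\R$. For $R>0$ put
\[
w(\theta)=\int_{-R}^RW(x)e^{i\theta x/2}dx .
\]
Suppose that $w\ge w_0>0$ on $[-t,t]$, where $0<t\le1$. Then for $\eta\le p/6$,
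\begin{equation}\label{eq:test}
\omega(\eta,\mu)\le\frac{C}{w_0^2t^3}\left[\Bigl(\int_{|x|>R}W\Bigr)^2+\eta\int_{-R}^R(1+x^2)W(x)^2e^{(|x|+1)^2/2}dx\right].
\end{equation}
\end{lemma}
\begin{proof}
By scaling, consider $F=F_{1,\nu}$ and $\tilde F=F_{\sqrt{1+\epsilon},\tilde\nu}$ with $\nu,\tilde\nu\in\cM_\mu$, $\epsilon>0$ and $\|F-\tilde F\|_\infty\le\eta$. It suffices to bound $\epsilon$. The interval $[-1,1]$ has mass at least $2p/3$ under $F$ and at most $(1+\epsilon)^{-1/2}$ under $\tilde F$. These masses differ by at most $2\eta\le p/3$, so $\epsilon\le9/p^2$.

\emph{The test function.} Let
\[
h(z)=(1-\cos z)\,w(z)^2,\qquad g(u)=\int h(u+iy)\,\phi_1(y)\,dy .
\]
Then $h\ge0$ on $\R$ and $h(0)=0$. We can write $h(z)=\int e^{izs}J(s)\,ds$ with $J$ integrable and compactly supported. Then $g(u)=\int e^{ius+s^2/2}J(s)\,ds$. So $g$ is bounded, and
\begin{equation}\label{eq:unbiased}
\E\,g(\theta+\zeta)=h(\theta)\qquad(\theta\in\R).
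\end{equation}
By Plancherel's theorem,
\[
\|w(\cdot+iy)\|_2^2+\|w'(\cdot+iy)\|_2^2\le C\int_{-R}^R(1+x^2)W(x)^2e^{|xy|}dx .
\]
By the Cauchy--Schwarz inequality, $\|h'(\cdot+iy)\|_1$ is at most $Ce^{|y|}$ times the same integral. Since $\int e^{a|y|}\phi_1(y)\,dy\le2e^{a^2/2}$,
\begin{equation}\label{eq:gprime}
\|g'\|_1\le C\int_{-R}^R(1+x^2)W(x)^2e^{(|x|+1)^2/2}dx .
\end{equation}

\emph{Its two means.} By the Paley--Wiener theorem and continuity, $\int_\R W(x)e^{i\theta x/2}dx=0$ for $|\theta|\ge\mu$. For such $\theta$, therefore, $|w(\theta)|\le\int_{|x|>R}W$. By \eqref{eq:unbiased},
\[
\int g\,dF=\int h\,d\nu\le2\Bigl(\int_{|x|>R}W\Bigr)^2 .
\]
Under $\tilde F$, split the noise into independent parts with variances $1$ and $\epsilon$. Use \eqref{eq:unbiased} and $h\ge0$, and keep only the background genes. Since $1-\cos\theta\ge\theta^2/3$ for $|\theta|\le1$, and $\sqrt\epsilon\le3/p$,
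\[
\int g\,d\tilde F\ge p\,\E\,h(\sqrt\epsilon\,\zeta)\ge\frac{p\,w_0^2\epsilon}3\,\E\bigl[\zeta^2;\,|\zeta|\le pt/3\bigr]\ge c\,w_0^2t^3\epsilon .
\]
Integration by parts shows that the two means differ by at most $\eta\|g'\|_1$. With \eqref{eq:gprime} this proves \eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
\emph{Part (i).} We may assume $\mu\le2T/\pi$, because $\omega$ is non-increasing in $\mu$ and $I$ is constant beyond that value. Apply Lemma~\ref{lem:Psi} with
\[
R=T-1,\qquad b=\min\Bigl\{\frac\pi2\Bigl(\mu-\frac4T\Bigr),\ T-2\Bigr\},
\]
and put $W(x)=\Psi(x)\sinc^2(x/T)$. Its type is at most $b/\pi+2/T\le\mu/2$.

By (a), $\int_{|x|>R}W\le\pi T$. For $|x|\le R$, again by (a),
\[
\eta\,W(x)^2e^{(|x|+1)^2/2}\le\exp\{(R^2+2|x|+1-T^2)/2\}\le1 .
\]
The bracket in \eqref{eq:test} is thus at most $CT^3$. For $|\theta|\le1/T$ and $|x|\le R$ we have $\cos(\theta x/2)\ge1/2$, so (b) gives $w(\theta)\ge c\Psi(0)$. Lemma~\ref{lem:test} and (c) now yield
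\[
\omega(\eta,\mu)\le CT^6\exp\{-I(T-1,2b/\pi)+4(b+1)\}.
\]
By \eqref{eq:lip},
\[
I(T,\mu)-I(T-1,2b/\pi)\le T(\mu-2b/\pi)+b .
\]
If $b<T-2$, the first term on the right equals $4$. If $b=T-2$, it is at most $4T/\pi=4(b+2)/\pi$. Since $b\le\pi\mu/2$, part (i) follows.

\emph{Part (ii).} Assume $\delta\le1$ and put $\lambda=\sqrt{1+\delta/2}$. Take $\Psi$ from Lemma~\ref{lem:Psi}, with $\lambda T$ in place of $R$ and with $b=\lambda T-1$. By (c) and \eqref{eq:lip}, $2\log\Psi(0)\ge\lambda^2T^2/2-CT$. Define
\[
W(x)=\frac{\Psi(\lambda x)}{\Psi(0)}\,S(x),\qquad S(x)=\sinc^{2n}\Bigl(\frac{2x}{\sqrt n}\Bigr),\qquad n=\Bigl\lfloor\Bigl(\frac{\delta T}{8\pi}\Bigr)^2\Bigr\rfloor .
\]
The type of $W$ is at most $\lambda^2T/\pi+4\sqrt n\le(1+\delta)T/\pi\le\mu/2$. We have $S\le1$ and $\int S\le T$. By (a) and the bound $0\le\sinc u\le e^{-u^2/6}$ for $|u|\le\pi$,
\[
W(x)\le e^{-x^2}\quad(|x|\le\sqrt n),\qquad
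W(x)\le S(x)\,e^{CT-\lambda^2\min(x^2,T^2)/4}\quad(x\in\R).
\]
Apply Lemma~\ref{lem:test} with $R=T$. The second bound gives $(\int_{|x|>T}W)^2\le\eta$ for large $T$. It also gives
\[
W(x)^2e^{(|x|+1)^2/2}\le e^{CT-\delta n/4}\le e^{-cT^2}\qquad(\sqrt n\le|x|\le T).
\]
With the first bound, the bracket in \eqref{eq:test} is at most $C\eta$. The same estimates show that $|w'|\le C$ on $\R$. By (b) and $\sinc u\ge1-u^2/6$, we have $W\ge c$ on $[-1/2,1/2]$, and hence $w(0)\ge c$. So $w_0$ and $t$ can be taken to be constants, and $\omega(\eta,\mu)\le C\eta$.
\end{proof}

\subsection{Minimax errors for samples}\label{sec:samples}
\begin{corollary}\label{cor:rule}
Let $\eta$ be sufficiently small and $\mu\ge\mu_0$.
\begin{enumerate}[label=(\roman*)]
\item For any scores satisfying \eqref{eq:cond}, the error $|\log(\hat\sigma/\sigma_0)|$ of the widest-gap rule obeys the upper bounds of Theorem~\ref{thm:main}.
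\item If $\eta\ge N^{-1/2}$, all the bounds of Theorem~\ref{thm:main} hold with $\cR_N(\mu,\eta)$ in place of $\omega(\eta,\mu)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Let $\mu'$ be the largest grid value $j/T$ not exceeding $\mu$. Then $\mu'\ge\min(\mu,T)-1/T\ge\mu_0/2$. The rule finds a fitting model with gap at least $\mu'$. Both it and the true model have their shift distribution in $\cM_{\mu'}$, so the error is at most $\omega(3\eta,\mu')$. Multiplying $\eta$ by a constant changes $T$ by $O(1/T)$. By \eqref{eq:lip}, passing from $(\eta,\mu)$ to $(3\eta,\mu')$ therefore changes $I$ by $O(1)$. If $k\ge1+\delta$ with $\delta\le1/2$, the new value of $k$ is at least $1+\delta/2$. Now apply Theorem~\ref{thm:main} with $\mu_0/2$ in place of $\mu_0$.

(ii) By the DKW inequality, \eqref{eq:cond} holds with tolerance $3\eta$ with probability at least $1-2e^{-8}$. The upper bounds follow from (i).

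For the lower bounds we use the standard fact that close models have a common contaminated version; see \cite{CGR}. The pairs used for Theorem~\ref{thm:main} have $\|f_0-f_1\|_1\le\eta$. Hence $(1-\eta)\max(f_0,f_1)$ has mass at most one and can be completed to a probability distribution. That distribution arises from each of $f_0$ and $f_1$ with a suitable $F_{\mathrm{out}}$. The two-point bound with $\tau=0$ gives $\cR_N(\mu,\eta)\ge\epsilon/8$.
\end{proof}

\begin{theorem}[independent scores without outliers]\label{thm:iid}
Let $N$ be large and $L=\log N$. For $\mu_0\le\mu\le\sqrt L$,
\begin{equation}\label{eq:iid}
L^{-C}\exp\Bigl\{-I\bigl(\sqrt{L+\mu^2/8},\,\mu\bigr)\Bigr\}\ \le\ \cR_N(\mu)\ \le\ L^{C}\exp\Bigl\{C\mu-I\bigl(\sqrt L,\,\mu\bigr)\Bigr\}.
\end{equation}
Moreover, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For fixed $\mu$, $\cR_N(\mu)=L^{O(1)}e^{-\mu\sqrt L}$. If $\mu_0\le\mu=o(\sqrt L)$, then $\log\cR_N(\mu)=-(1+o(1))\mu\sqrt L$.
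\item If $\mu^2\le L/3$, then $\cR_N(\mu)\ge N^{-0.499}$.
\item If $\mu\ge(2/\pi+\delta)\sqrt L$ for a fixed $\delta>0$, then $cN^{-1/2}\le\cR_N(\mu)\le CN^{-1/2}$.
\end{enumerate}
All the upper bounds are attained by the widest-gap rule with tolerance $2N^{-1/2}$.
\end{theorem}
\begin{proof}
By the DKW inequality, \eqref{eq:cond} holds with $\eta=2N^{-1/2}$ with probability at least $1-2e^{-8}$. For this $\eta$ we have $T^2=L-2\log2$. Corollary~\ref{cor:rule}(i) and \eqref{eq:lip} give the upper bounds in \eqref{eq:iid} and (iii).

For the lower bound in \eqref{eq:iid}, apply Proposition~\ref{prop:hard} with $T^2=L+\mu^2/8$. Then $NH^2(f_0,f_1)\le1/T\to0$, and the two-point bound gives $\cR_N(\mu)\ge\epsilon/8$. The lower bound in (iii) follows in the same way from \eqref{eq:elem} with $\epsilon=cN^{-1/2}$.

By \eqref{eq:Ibounds}, both values of $I$ in \eqref{eq:iid} equal $\mu\sqrt L+O(\mu^3/\sqrt L)$. This proves (i). For (ii) it suffices, by monotonicity, to take $\mu^2=L/3$. Then
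\[
I\bigl(\sqrt{L+\mu^2/8},\,\mu\bigr)=\frac{25}{48}\,\gamma\Bigl(\frac{\pi\sqrt2}5\Bigr)L .
\]
Here $\gamma(\pi\sqrt2/5)=0.9561\ldots<0.957$, so the right side is less than $0.4985\,L$.
\end{proof}

\begin{remark}[overlap does not prevent estimation]
By (i), $\sigma_0$ can be estimated faster than any power of $1/\log N$ for every fixed $\mu>0$, even when background genes are a minority. This is compatible with the non-identifiability example in \cite{TT}. The signal density of that example is $2\phi_2-\phi_1$. It corresponds to the signed shift distribution $2N(0,1)-\delta_0$, so it is not of the form \eqref{eq:model}.
\end{remark}

\subsection{The limit of flattening}\label{sec:central}
Signal genes beyond the gap leave a trace of size at most about $e^{-\mu^2/2}$ in a fixed central window. We show that this trace can imitate a change of variance almost perfectly, so that no processing of the window can remove it. A remote component is also used to hide a change of variance in \cite{NLBH}, there by cancelling moments at a fixed gap.

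\begin{theorem}\label{thm:central}
Fix $r\in(0,1)$ and let $\mu=\sqrt{r\log N}$. Let $\hat\sigma$ be a central estimator with fixed window $c_0$, or a flattening rule with fixed $\alpha$ and $\sigma_U$. Then there are $\sigma_0\in[1,2]$ and $\nu\in\cM_\mu$ with $\nu(\{0\})=p$ such that, for $N$ independent scores from $F_{\sigma_0,\nu}$,
\[
\Pr\bigl(|\log(\hat\sigma/\sigma_0)|\ge N^{-r/2-o(1)}\bigr)\ge\tfrac12-o(1).
\]
\end{theorem}
\begin{proof}
Let $0<\epsilon\le e^{-\mu^2/2}$, to be chosen below, and put $\lambda=1+\epsilon$ and $\bar\mu=\mu+1$. All terms $o(\cdot)$ refer to $N\to\infty$ and are uniform in $\epsilon$. By \eqref{eq:Delta},
\begin{equation}\label{eq:ratio}
\frac{\Delta(u)}{\phi_\lambda(u)}=\int e^{u\theta/\lambda-\theta^2/(2\lambda)}\,d\rho(\theta)-\Lambda(u),\qquad
\Lambda(u)=\sqrt\lambda\,e^{-\epsilon u^2/(2\lambda)}-1 .
\end{equation}

\emph{Step 1: approximation by exponentials.} Put
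\[
\beta=\frac{\sqrt{\log\mu}}{\mu},\qquad n=\Bigl\lceil\frac{3\mu^2}{r\log\mu}\Bigr\rceil,\qquad y=e^{\beta u}-1 .
\]
For complex $|y|\le1/2$, the number $u=\beta^{-1}\log(1+y)$ satisfies $|u|\le1/\beta$. Hence
\[
|\Lambda(u)e^{-\bar\mu u}|\le C\epsilon\beta^{-2}e^{\bar\mu/\beta}=\epsilon\,e^{o(\mu^2)} .
\]
By Cauchy's estimates, $\Lambda(u)e^{-\bar\mu u}=\sum_{j\ge0}a_jy^j$ with real coefficients satisfying $|a_j|\le2^j\epsilon\,e^{o(\mu^2)}$.

For real $|u|\le c_0$ we have $|y|\le2c_0\beta$. Dropping the terms with $j>n$ therefore changes $\Lambda(u)$ by at most $e^{o(\mu^2)}(4c_0\beta)^n=N^{-3+o(1)}$. Expand the remaining powers of $y$ by the binomial theorem. We obtain real numbers $b_j$ with
\[
\sup_{|u|\le c_0}\Bigl|\Lambda(u)-\sum_{j=0}^nb_je^{(\bar\mu+j\beta)u}\Bigr|\le N^{-3+o(1)},\qquad
\sum_{j=0}^n|b_j|\le4^{n+1}\epsilon\,e^{o(\mu^2)}=\epsilon\,e^{o(\mu^2)} .
\]

\emph{Step 2: the pair.} Let $\theta_j=\lambda(\bar\mu+j\beta)$ and
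\[
\rho_0=\sum_{j=0}^nb_j\,e^{\theta_j^2/(2\lambda)}\,\delta_{\theta_j}.
\]
Since $n\beta=o(\mu)$, we have $\bar\mu\le\theta_j\le(1+o(1))\mu$. Thus $\|\rho_0\|\le\epsilon\,e^{(1/2+o(1))\mu^2}$. We can therefore choose $\epsilon=N^{-r/2-o(1)}$ so that $\|\rho_0\|\le(1-p)/2$.

Let $\rho$ be the average of $\rho_0-\rho_0(\R)\delta_N$ and its reflection in the origin. It is symmetric, has total mass zero, and has norm at most $1-p$. The atoms at $\pm N$ contribute at most $e^{-cN^2}$ to $\Delta$ on the window. Since $\phi_\lambda-\phi_1$ is even, \eqref{eq:ratio} gives $|\Delta|\le N^{-3+o(1)}$ on $[-c_0,c_0]$.

Apply Lemma~\ref{lem:pair} with $t=1$ and $Q=(\delta_{\bar\mu}+\delta_{-\bar\mu})/2$. It yields an $\epsilon$-pair of even densities with $\int_{-c_0}^{c_0}|f_0-f_1|\le N^{-2}$ for large $N$. For an even density, the mass of the window determines the mass of each tail. The laws of one clipped score are thus within total variation distance $N^{-2}$, and those of the clipped sample are within $N^{-1}$. The two-point bound proves the theorem for central estimators.

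\emph{Step 3: flattening rules.} Let $t_0=\alpha(1-p)/2$ and $c_0=\sigma_U\Phi^{-1}(1-t_0/2)$, and take the pair of Step~2. Let $n_1$ be the number of scores with $|x_i|\ge c_0$. Both models have signal fraction $1-p$, and $\mu\to\infty$. So $n_1\ge(1-p)N/2$ with probability tending to one under each.

On this event, fix any $\sigma\le\sigma_U$. Both before and after clipping, these $n_1$ genes have the smallest $P$-values, each at most $t_0\le\alpha n_1/N$. BH therefore selects all of them. Clipping leaves the other $P$-values and their ranks unchanged, so it changes neither the selected set nor the $P$-values of the unselected genes. Hence the rule agrees with a central estimator with probability tending to one, and Step~2 applies.
\end{proof}

Table~\ref{tab:exp} compares the bounds. For $r$ just above $4/\pi^2$, the widest-gap rule has error $O(N^{-1/2})$, while flattening can err by about $N^{-0.203}$. By \eqref{eq:Ibounds}, $\gamma(\pi\sqrt r/2)>r$ for every $r\in(0,1)$. Flattening therefore loses a power of $N$ throughout this range.

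\begin{table}[htbp]
\centering
\caption{Exponent $a$ of the worst-case error $N^{-a+o(1)}$ for independent scores with $\mu^2=r\log N$}\label{tab:exp}
\small
\begin{tabular}{cccc}
\toprule
$r$ & widest-gap rule, at least & any estimator, at most & flattening, at most\\
\midrule
$0.05$ & 0.219 & 0.220 & 0.025\\
$0.1$ & 0.303 & 0.305 & 0.050\\
$0.2$ & 0.407 & 0.413 & 0.100\\
$1/3$ & 0.483 & 0.498 & 0.167\\
$0.5$ & 0.500 & 0.500 & 0.250\\
\bottomrule
\end{tabular}
\par\smallskip{\footnotesize Values of the formulas in Theorems~\ref{thm:iid} and \ref{thm:central}, rounded to three decimals.}
\end{table}

\subsection{Scores taken from a singular vector}
In the model of \cite{TT}, the unfolded data form a matrix $X=\bar X+Z\in\R^{N\times M}$. Here $\bar X$ is deterministic and $Z_{ij}=\sqrt{d_i}\,Y_{ij}$. The $Y_{ij}$ are independent copies of a variable with mean $0$, variance $1$ and third absolute moment $\kappa_3$. The mean of $d_i$ over background genes is $d$. Up to a common factor, which does not affect relative errors, the scores are $x_i=X_iv$ for a right singular vector $v$.

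As in \cite{TT}, the effective signal of gene $i$ is $\bar X_iv/\sqrt d$. Let $\varepsilon_{\mathrm{con}}$ be its largest absolute value over background genes. Let $\varepsilon_{\mathrm{sig}}(\mu)$ be the fraction of all genes that carry a signal but have absolute effective signal at most $\mu$.

\begin{proposition}\label{prop:svd}
Suppose that at least $pN$ genes are background genes, and let $v$ be any unit vector, possibly depending on $X$. Then \eqref{eq:cond} holds with $\sigma_0=\sqrt d$ and
\[
\eta=\xi+\kappa_3\max_j|v_j|+\frac1N\sum_{i=1}^N\Bigl|\frac{d_i}d-1\Bigr|+\varepsilon_{\mathrm{con}}+\varepsilon_{\mathrm{sig}}(\mu),
\]
where $\xi\ge0$ and $\E\xi\le C\sqrt{M/N}$. For Gaussian noise the second term can be omitted.
\end{proposition}
\begin{proof}
Let $\xi$ be the supremum, over half-spaces $B\subset\R^M$, of $|N^{-1}\sum_i\{\mathbf 1_B(X_i)-\Pr(X_i\in B)\}|$. For a class of sets of Vapnik--Chervonenkis dimension $D$, the mean of such a supremum is at most $C\sqrt{D/N}$ \cite[Section 8.3]{Vershynin}. The proof, by symmetrization and Dudley's inequality, uses only the independence of the rows. For half-spaces, $D=M+1$.

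For every deterministic unit vector $v$, the Berry--Esseen inequality \cite{Shevtsova} puts the law of $X_iv$ within Kolmogorov distance $0.56\,\kappa_3\sum_j|v_j|^3\le\kappa_3\max_j|v_j|$ of $N(\bar X_iv,d_i)$. Replacing $d_i$ by $d$ costs at most $|d_i/d-1|$. These bounds hold for all $v$ at once, so they can be evaluated at the chosen $v$. Finally, set to zero the shifts of the background genes and of the genes counted in $\varepsilon_{\mathrm{sig}}(\mu)$. This costs at most the last two terms and leaves a shift distribution in $\cM_\mu$.
\end{proof}
Corollary~\ref{cor:rule}(i) thus applies to these dependent scores whenever the tolerance is at least this value of $\eta$.

\begin{remark}[estimators that use the whole matrix]\label{rem:matrix}
When the noise is independent across columns, the residuals also carry information on $d$, as noted in \cite{TT}. Our lower bounds do not restrict estimators that use this information. They do restrict every estimator if the noise variance along the design contrast $v_0$, a unit vector, is a separate unknown.

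To see this, let the rows of $Z$ be independent and Gaussian with covariance $d(\mathrm{Id}-v_0v_0^\top)+\sigma_0^2v_0v_0^\top$. Let row $i$ of $\bar X$ be a fixed vector orthogonal to $v_0$ plus $\sigma_0\theta_iv_0^\top$, with $\theta_i\sim\nu$ independent of each other and of $Z$. Then $Xv_0$ is an independent sample from $F_{\sigma_0,\nu}$. The rest of the data, $X(\mathrm{Id}-v_0v_0^\top)$, is independent of it and has a law free of $(\sigma_0,\nu)$. The lower bounds of Theorem~\ref{thm:iid} therefore hold for all functions of $X$.
\end{remark}

\section{Discussion}
The results separate the limits of the problem from those of the method. In the model \eqref{eq:model}, the problem rules out a uniform polynomial rate at every fixed signal strength. This includes the strengths $\mu=6$ and $\mu=8$ considered in \cite{TT}, so the root-$N$ behaviour seen in their simulations cannot hold uniformly as $N\to\infty$ for any estimator based on the scores. Flattening has a further limit because it discards the values of the selected scores. Those values carry information about how much the signal genes contribute to the centre of the distribution. Theorems~\ref{thm:iid} and \ref{thm:central} show that this information is worth a factor of at least $\pi/2$ in the signal strength needed for root-$N$ accuracy. When $\mu$ grows like the square root of the number of replicates, this is a factor $\pi^2/4\approx2.47$ in replicates.

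Several questions remain. The semicircle exponent is exact for condition \eqref{eq:cond} and for samples with an outlier fraction of at least $N^{-1/2}$. For samples without outliers and $\mu^2=r\log N$ with $0<r<4/\pi^2$, we have only the two bounds in \eqref{eq:iid}. They differ because the density of the scores can be as small as $e^{-\mu^2/8}$ in the middle of the gap, which matters for the Hellinger distance. In particular, the exact root-$N$ threshold without outliers is not determined. We have not tracked the constants, so the results are not numerical recommendations for a given $N$, and we give no efficient algorithm for the widest-gap rule. Finally, the lower bounds concern the worst case over all shift distributions with a given gap. A fixed upper bound on the shifts permits faster rates \cite{NLBH}.

\section{Conclusions}
Suppose that the scores are normal noise plus shifts that are either zero, for at least a fixed fraction of the genes, or at least $\mu\ge\mu_0$ standard deviations in size. An error $\eta$ in their distribution then leaves a worst-case error $\eta^{(1+o(1))\gamma(k)}$ in the background standard deviation, where $\gamma$ is given by the semicircle law. The widest-gap rule attains this exponent without knowing $\mu$. For independent scores it reaches root-$N$ accuracy once $\mu/\sqrt{\log N}$ exceeds $2/\pi$ by a fixed margin. Flattening with a fixed level and search interval needs this ratio to be at least $1-o(1)$.

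\section*{List of abbreviations}
BH: Benjamini--Hochberg; DKW: Dvoretzky--Kiefer--Wolfowitz; TD-based UFE: tensor-decomposition-based unsupervised feature extraction.

\end{document}
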